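# Strided LapSum Brackets: The $n^{3/4}$ Barrier and the $n^{1/6}$ Views Needed to Match Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast LapSum brackets the threshold of a soft top-$k$ mask from a sample and then sorts only the scores inside the bracket. With independent samples, about $n^{2/3}$ of the $n$ scores are sampled or sorted. The deployed solver instead samples a strided view of the score buffer, which its analysis does not cover. We determine the worst-case price of this substitution for budget $k=n/2$, unit temperature, and bounded, well-spread scores. Any rule that reads $n^{o(1)}$ strided views and succeeds with constant probability must sample or bracket $n^{3/4-o(1)}$ scores. Returning to $n^{2/3+o(1)}$ requires $n^{1/6-o(1)}$ views. Both bounds allow random, adaptively chosen, overlapping views and arbitrary processing of the sample. Both exponents are sharp: a sampler with a random prime stride attains them, and all its views fit in one strided array with two axes. The main tool is a cutoff function, built from a random Cantor set, that vanishes on polynomially many overlapping arithmetic progressions.

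## 1 Introduction

Differentiable top-$k$ selection lets a model learn which coordinates to keep under a fixed budget. For the LapSum operator (Struski et al., 2025), the forward pass amounts to finding one threshold. Fast LapSum (Antczak et al., 2026) does this in two stages. A sample yields an interval that should contain the threshold. One pass over the data then certifies the interval and collects the scores inside it.

With $K$ independent samples, the interval holds about $n/\sqrt K$ scores, so the two costs balance at $n^{2/3}$. Independent sampling needs a gather, however, and the implementation avoids it by reading an arithmetic progression of indices. Antczak et al. note that a periodic input can defeat their fixed stride, and they evaluate the sampler empirically.

One might expect to repair this by drawing the stride at random, or by reading a few progressions and correcting each against the others. We show that no such repair recovers the exponent $2/3$. The results below concern the worst case over the regular inputs of Section 3, with $k=n/2$ and unit temperature.

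- **A few views cost $n^{3/4}$.** With $n^{o(1)}$ views and constant success probability, the least possible number of sampled plus bracketed scores is $n^{3/4\pm o(1)}$.
- **Matching independent sampling takes $n^{1/6}$ views.** With at most $n^{1/6-c}$ views, that number is at least $n^{2/3+c^2/100}$. With $\lfloor n^{1/6}\rfloor$ views, $O(n^{2/3}\sqrt{\log n})$ is achievable.
- **A second axis removes the barrier.** The matching sampler is described by one offset and two strides. It gives the certified solver expected linear time on regular inputs without independent index sampling.

## 2 Related Work

**Sampling-Based Selection.** Bracketing an order statistic from a sample goes back to Floyd and Rivest (1975). Prof-K (Dziarmaga et al., 2026) analyzes uniform samples for hard top-$k$. Other recent selectors use regularly spaced samples. Liu et al. (2026) point out the resulting aliasing, and Cheng et al. (2026) analyze evenly spaced windows by treating the positions as random. We know of no earlier lower bound for adaptively chosen progressions.

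**Systematic Sampling.** Periodicity is a classical concern in survey sampling, with one random start or several (Yates, 1948; Gautschi, 1957; Iachan, 1983). Chen et al. (2020) and Brown-Cohen (2021) study worst-case mean estimation under a given sampling distribution, whereas we also optimize over the sampler. Our upper bound combines known tools: the large sieve (Montgomery and Vaughan, 1973), two-point sampling (Chor and Goldreich, 1989), and a random prime modulus, as in randomized lattice rules (Kritzer et al., 2019).

**Discrepancy of Progressions.** The closest mathematical precedent is the $\Theta(n^{1/4})$ discrepancy of arithmetic progressions (Roth, 1964; Matoušek and Spencer, 1996), with the matching factorization-norm bound of Matoušek et al. (2020). Our Gaussian input distribution is a factorization of this kind, and the exponent $3/4$ for one view has the same origin. Extending that argument by inclusion–exclusion loses a factor exponential in the number of views. The new step is to handle polynomially many.

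For this step we adapt the one-sided noise operator (Lifshitz, 2020), the use of random Cantor sets to detect small sets (Hawkes, 1981), and the orthogonal decomposition of Efron and Stein (1981). Using a Gaussian prior to neutralize adaptivity is standard (Traub et al., 1988).

## 3 Background: Thresholds, Views, and Brackets

Let $n=2N$ and $k=n/2$. The LapSum threshold of $r=(r_0,\dots,r_{n-1})$ at unit temperature is the unique root $b$ of

$$
\Psi_r(b)=\sum_i\sigma(r_i-b)=k,
$$

where $\sigma$ is the CDF with density $\frac12\exp(-|u|)$.

We call $r$ **regular** if $r\in[-1,1]^n$ and every interval $I$ contains at most $n|I|+2$ scores. Then $b\in[-1,1]$. Regular inputs satisfy hypotheses (H2)–(H4) of Antczak et al. on any fixed bounded neighbourhood of $b$. In particular, the lower bounds do not rely on heavy ties or extreme budgets.

A **view** is an arithmetic progression contained in $\{0,\dots,n-1\}$. An **$(m,K,W)$-rule with confidence $\delta$** is a randomized algorithm with two properties:

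1. It reads at most $m$ views of total length at most $K$. Each view may depend on all values read so far.
2. On every regular input, with probability at least $\delta$, it outputs an interval that contains $b$ and at most $W$ scores.

Its computation is unrestricted. Its **cost** is $K+W$. For Fast LapSum, this is the number of scores sorted.

## 4 Strided Bracketing: Limits and a Matching Sampler

### 4.1 Lower Bounds

**Theorem 1.** *Fix $\delta\in(0,1)$, $\varepsilon>0$ and $c\in(0,1/6]$. For all sufficiently large even $n$, every $(m,K,W)$-rule with confidence $\delta$ and $m\ge1$ satisfies:*

*(a) $K+W\ge n^{3/4-\varepsilon}m^{-5/4}$;*

*(b) $K+W\ge n^{2/3+c^2/100}$, provided $m\le n^{1/6-c}$;*

*(c) $K+W\ge n^{2/3-\varepsilon}$.*

Part (c) is the usual sampling barrier, included for comparison. Section 5 describes the argument, and Appendices A–D prove it.

### 4.2 A Prime Stride and a Second Axis

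**Algorithm 1: Two-axis bracket with $m$ rows and margin $\lambda$.**

1. Draw a prime $p$ uniformly from $(\sqrt n,2\sqrt n]$.
2. Draw $o$ and $a$ independently and uniformly from $\{0,\dots,p-1\}$.
3. Read $r_{o+sa+up}$ for $0\le s<m$ and $0\le u<\lfloor n/p\rfloor-m$.
4. Add independent Laplace noise to each sampled value.
5. Return $[a_L,a_R)$, whose endpoints are the empirical quantiles at $\frac12-\lambda$ and $\frac12+\lambda$.

**Theorem 2.** *Let $n$ be large and even, $1\le m\le n^{1/6}$, and $2\le z\le\log n$. For a suitable margin, Algorithm 1 is an $(m,K,W)$-rule with confidence $1-3/z^2$, where*

$$
K\le m\sqrt n,\qquad K+W=O\!\left(z\,n^{3/4}\sqrt{\frac{\log n}{m}}\right).
$$

*With $z=\sqrt{\log n}$, certification and a full-sort fallback give expected time $O(n)$ on every regular input.*

The proof is in Appendix E.

### 4.3 What Is Sharp, and Where It Applies

At any fixed confidence, the two theorems give the following picture.

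| Number of views | Lower bound on cost | Upper bound on cost |
|---|---|---|
| $n^{o(1)}$ | $n^{3/4-o(1)}$ | $O(n^{3/4}\sqrt{\log n})$ |
| $n^{1/6-c}$ | $n^{2/3+c^2/100}$ | $O(n^{2/3+c/2}\sqrt{\log n})$ |
| $n^{1/6}$ or more | $n^{2/3-o(1)}$ | $O(n^{2/3}\sqrt{\log n})$ |

The deployed Fast LapSum sampler wraps around the buffer at most twice, so its four attempts read at most twelve views. The certification verdicts between attempts amount to $O(1)$ bits, which a rule can guess at a constant-factor loss in confidence. The first row therefore applies however its strides, offsets, sample sizes and margins are tuned, as long as the number of wraps stays bounded.

## 5 The Obstruction: A Direction That No View Sees

The hard inputs are driven by a Gaussian field with periodic components at every scale. For any views that a rule reads, we find a plausible perturbation of the field that vanishes on those views and is close to a constant elsewhere. It moves the threshold without changing the observations.

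**Cells.** Only odd positions will carry information. Let $U\subseteq\{0,\dots,N-1\}$ be the set of $i$ for which the rule reads $r_{2i+1}$. It is a union of at most $m$ progressions of total length at most $K$.

A *place* $v$ is a prime or the symbol $\infty$. Its base $p_v$ is $v$ for a prime and $2$ for $\infty$. Let $\mathcal X$ be the probability space with one sequence of independent uniform base-$p_v$ digits for each place. An index $0\le i<N$ defines a point of $\mathcal X$. At a prime, we take the digits of $i$, least significant first. At $\infty$, we take the binary expansion of $i/N$.

A *type* is a finitely supported vector $q=(q_v)$ of nonnegative integers, with norm $|q|=\prod_vp_v^{q_v}$. Order, minimum $\wedge$ and positive part are coordinatewise. A *cell* of type $q$ fixes the first $q_v$ digits at every place. It is thus a residue class within a dyadic interval. It has measure $1/|q|$, and its number of indices is within $1$ of $N/|q|$. Two cells intersect in a cell or not at all.

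We write $A\lessapprox B$ for $A\le N^{o(1)}B$, where the $o(1)$ depends only on fixed constants. The number of types $g\le q$ is $\tau(q)=\prod_v(q_v+1)$. By the divisor bound, $\tau(q)\lessapprox1$ when $|q|\le N^3$. At most $2x$ types have norm at most $x$.

**Energy.** All functions on $\mathcal X$ below depend on finitely many digits, and $\|\cdot\|$ is the $L^2(\mathcal X)$ norm. Let $E_{v,a}$ average over the digits at $v$ after the $a$-th, with $E_{v,-1}=0$. The operators

$$
\Delta_q=\prod_v\left(E_{v,q_v}-E_{v,q_v-1}\right)
$$

are mutually orthogonal projections that sum to the identity. The function $\Delta_qf$ is constant on cells of type $q$, and $\|\Delta_qf\|_1\le\tau(q)\|f\|_1$. We say that $f$ has *level* $D$ if $\Delta_qf=0$ whenever $|q|>D$. Its *energy* is

$$
\mathcal E_U(f)=\sum_q|q|^2\|\Delta_qf\|^2+\sum_{i\in U}f(i)^2 .
$$

**Lemma 1 (Hidden direction).** *Fix $\delta,\vartheta\in(0,1)$. Consider an $(m,K,W)$-rule with confidence $\delta$, and $H\ge1$ with $\max(K,mH)\le N^{1-\vartheta}$. Suppose that for every set $U$ the rule can produce, some $f$ of level $\sqrt N$ has $\|1-f\|\le N^{-\vartheta}$ and $\mathcal E_U(f)\le H^2$. Then $W=\Omega\big(N/(H\sqrt{\log N})\big)$.*

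For example, suppose the rule reads one view with stride $\Theta(n^{1/3})$, the scale used by Fast LapSum. Then $U$ lies in a residue class $C$ of modulus $\Theta(n^{1/3})$, and $f=1-\mathbf 1_C$ has energy $O(n^{1/3})$. Hence $W=\Omega(n^{5/6}/\sqrt{\log n})$, even if the stride is random.

With many overlapping views, the indicator of their union is much harder to control. We replace it by a smoother function.

**Lemma 2 (Smooth cutoff).** *Let $0<\gamma<1$, and let $P_j$ be finitely many cells, of types $d_j$. There are functions $h,w_j:\mathcal X\to[0,1]$ such that:*

*(i) $h=0$ on every $P_j$;*

*(ii) $1-h\le\sum_jw_j$, where $w_j$ is constant on cells of type $d_j$ and $\mathbb Ew_j\le|d_j|^{\gamma-1}$;*

*(iii) for every cell $G$, $\ \sum_{|e|\le N}|e|^\gamma\|\Delta_eh^G\|^2\lessapprox1$, uniformly in $G$, $\gamma$ and the $P_j$.*

Here $h^G$ is the restriction of $h$ to $G$, regarded as a function on $\mathcal X$ by deleting the fixed digits. The decay in (iii) does not depend on how many cells there are or how they overlap.

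## 6 Conclusion

On worst-case regular inputs, replacing independent samples by a few strided views raises the bracketing exponent from $2/3$ to $3/4$. Randomness, adaptivity and better estimators do not avoid this loss. Removing it takes $n^{1/6\pm o(1)}$ views, which one additional array axis can supply.

### Limitations

We do not determine the optimal cost exponent for $m=n^\mu$ with $0<\mu<1/6$. The lower bounds concern sampled and bracketed scores, and they do not imply superlinear running time. They also do not cover solvers that refine the bracket using numerical values from additional full passes. The sampler has a Chebyshev-type failure bound, which is weaker than the bound for independent samples. All results are asymptotic, and we make no claim about GPU timings.

## References

- J. Antczak, J. Wojciechowicz, K. Książek, M. Mazur, Ł. Struski, J. Tabor. Fast LapSum: Exact differentiable top-$k$ at million scale. arXiv:2608.06912, 2026.
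- J. Brown-Cohen. Faster algorithms and constant lower bounds for the worst-case expected error. *NeurIPS*, 2021.
- J. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.
- L. Cheng et al. Generalizing Guess-Verify-Refine: Self-sampling for exact top-K in long-context sparse attention across GPU generations. arXiv:2612.38217, 2026.
- B. Chor, O. Goldreich. On the power of two-point based sampling. *J. Complexity*, 1989.
- T. Dziarmaga, W. Sikora, Ł. Struski, J. Tabor, M. Mazur. Prof-K: Probabilistic one-pass filtering for efficient top-$k$ selection. arXiv:2608.12573, 2026.
- B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- R. Floyd, R. Rivest. Expected time bounds for selection. *Commun. ACM*, 1975.
- W. Gautschi. Some remarks on systematic sampling. *Ann. Math. Statist.*, 1957.
- J. Hawkes. Trees generated by a simple branching process. *J. London Math. Soc.*, 1981.
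- R. Iachan. Asymptotic theory of systematic sampling. *Ann. Statist.*, 1983.
- P. Kritzer, F. Kuo, D. Nuyens, M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory*, 2019.
- N. Lifshitz. Hypergraph removal lemmas via robust sharp threshold theorems. *Discrete Analysis*, 2020.
- S. Liu et al. Sample-guided exact top-K selection for long-context sparse attention. arXiv:2609.08450, 2026.
- J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.
- J. Matoušek, J. Spencer. Discrepancy in arithmetic progressions. *J. Amer. Math. Soc.*, 1996.
- H. Montgomery, R. Vaughan. The large sieve. *Mathematika*, 1973.
- K. Roth. Remark concerning integer sequences. *Acta Arith.*, 1964.
- Ł. Struski, M. Bednarczyk, I. Podolak, J. Tabor. LapSum – one method to differentiate them all: Ranking, sorting and top-$k$ selection. *ICML*, 2025.
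- J. Traub, G. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- F. Yates. Systematic sampling. *Phil. Trans. R. Soc. A*, 1948.

## Appendix

## A Counting Inside a Cell

We use the **large sieve** (Montgomery and Vaughan, 1973) in the following form. Let $u$ range over $L$ consecutive integers, and let $x$ range over the rationals in $[0,1)$ with denominator at most $Q$. Then the matrix $(\exp(2\pi\mathrm i\,xu))_{x,u}$ has squared operator norm at most $L+Q^2$.

Let $P$ be a cell of type $d$. It lies in exactly one cell of each type $g\le d$, and in no other cells. For every type $q$,

$$
(\Delta_qf)^P=\sum_G\pm\Delta_ef^G,\qquad e=(q-d)_+, \tag{1}
$$

where the sum runs over some distinct cells $G\supseteq P$.

It suffices to check (1) at one place. If $q>d$, deleting $d$ digits turns $\Delta_q$ into $\Delta_{q-d}$. If $q\le d$, the left side is the mean of $f$ on the depth-$q$ cell containing $P$, minus its mean on the depth-$(q-1)$ cell. The second term is absent when $q=0$. Taking the product over places gives (1).

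**Lemma 3.** *Let $P$ have type $d$ with $|d|\le N^3$.*

*(i) If $\Pi$ is a sum of distinct projections $\Delta_q$, then*
$$\|\Delta_e(\Pi f)^P\|^2\lessapprox\sum_{G\supseteq P}\|\Delta_ef^G\|^2 .$$
*In particular, $\|(\Pi f)^P\|\lessapprox\|f\|_\infty$.*

*(ii) If $f$ has level $\sqrt N$, then*
$$\sum_{i\in P}f(i)^2\lessapprox\sum_e\left(\frac N{|d|}+|e|^2\right)\|\Delta_ef^P\|^2 .$$

*(iii) With $\|f\|_{\mathrm A}=\sum_q|q|\,\|\Delta_qf\|_1$,*
$$\sum_{i\in P}f(i)^2\le\frac N{|d|}\|f^P\|^2+\|f\|_{\mathrm A}^2 .$$

*Proof.* (i) At most $\tau(d)$ types $q$ have $(q-d)_+=e$. Equation (1) and Cauchy–Schwarz give the first bound with factor $\tau(d)^3$. Summing over $e$ gives the second.

(ii) By (1), $f^P$ has level $\sqrt N$. Group its components by $\ell=e_\infty$ and by the power of two $Q$ with $Q/2<|e|/2^\ell\le Q$. There are $O(\log^2N)$ groups, so it suffices to treat the sum $\phi$ of one group.

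Split $P$ into $2^\ell$ cells by the next $\ell$ digits at $\infty$. The indices in each form a progression with difference $|d|/2^{d_\infty}$ and at most $N/(2^\ell|d|)+1$ terms. Along this progression, $\phi$ is a sum of sequences of period at most $Q$, so its frequencies have denominator at most $Q$. By the Chinese remainder theorem and Parseval, its squared Fourier coefficients sum to the mean of $\phi^2$ on that cell.

Applying the large sieve and summing over the $2^\ell$ cells gives the bound $(N/|d|+2^{\ell+1}Q^2)\|\phi\|^2$. Finally, $2^{\ell+1}Q^2\le8|e|^2$ throughout the group.

(iii) Expanding each $\Delta_qf$ over cells of type $q$ gives $f=\sum_C\lambda_C\mathbf 1_C$ with $\sum_C|\lambda_C|=\|f\|_{\mathrm A}$. Now expand $f^2\mathbf 1_P$. The number of indices in each $C\cap C'\cap P$ is within $1$ of $N$ times its measure. ∎

## B Proof of the Hidden-Direction Lemma

**The inputs.** Take independent standard Gaussians $\xi_i$, one per index, and $\xi_C$, one per cell of norm at most $N$. Let $C_q(i)$ be the cell of type $q$ containing $i$. With $\beta=1/(2+2\ln N)$, set

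$$
S_i=\sum_{|q|\le N}\sqrt{\beta/|q|}\;\xi_{C_q(i)},\qquad X_i=S_i+\xi_i .
$$

Since $\sum_{|q|\le N}1/|q|\le1/\beta$, each $S_i$ has variance at most $1$. Define

$$
r_{2i}=-1+\frac{2i+1}{N},\qquad r_{2i+1}=\frac iN-\mathbf 1[X_i<0].
$$

The even-position scores have spacing $2/N$, and the odd-position scores are distinct multiples of $1/N$. So $r$ is regular for every $X$. Write $b(X)$ for its threshold.

**The direction.** Fix $U$ and its function $f$, and put $y_i=f(i)\mathbf 1[i\notin U]$. Lemma 3(ii), with $P=\mathcal X$, gives $\sum_i(1-f(i))^2\lessapprox N^{1-2\vartheta}$. Since $|U|\le N^{1-\vartheta}$,

$$
\sum_i|1-y_i|=o(N). \tag{2}
$$

Shift each $\xi_C$ of type $q$ by $\sqrt{|q|/\beta}\,\Delta_qf(C)$, and each $\xi_i$ with $i\in U$ by $-f(i)$. This shifts $X$ by $y$. The shift of the underlying Gaussians has squared length at most $\mathcal E_U(f)/\beta\le H_0^2$, where $H_0=H/\sqrt\beta$. Therefore $\operatorname{Cov}(X)-yy^\top/H_0^2$ is positive semidefinite, and we may realize

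$$
X=X'+(Z/H_0)\,y, \tag{3}
$$

with $Z$ standard Gaussian and independent of $X'$.

**The direction moves the threshold.** Put $T=4/\sqrt\delta$, $s=\delta/(2H_0)$ and $s'=2T/H_0$. Define

$$
J_+=\#\{i:y_i\ge\tfrac12,\ -s/2\le X_i<0\},\qquad
J_-=\#\{i:y_i<0,\ 0\le X_i<s'|y_i|\}.
$$

By Markov's inequality, with probability at least $1-\delta/4$, at most $N/4$ indices have $|S_i|>T$. Condition on such an $S$. Then $J_+$ and $J_-$ are sums of independent indicators. By (2), $\mathbb EJ_+\ge2c_0Ns$ for some $c_0=c_0(\delta)>0$, and $\mathbb EJ_-=o(Ns)$.

Call $X$ *good* if $J_+\ge c_0Ns$ and $J_-\le c_0Ns/30$ for every possible $U$. For one $U$, Chernoff bounds give failure probability $\exp(-\Omega(Ns))$. There are at most $(N+1)^{3m}$ sets $U$, and $m\log N=o(Ns)$. Thus $X$ is good with probability at least $1-\delta/4-o(1)$.

Let $X$ be good and $\theta\in[s,s']$. Passing from $X$ to $X+\theta y$ raises at least $J_+$ scores by $1$ and lowers at most $J_-$ scores by $1$. Each such change alters $\Psi_r$ by between $1/15$ and $1/2$ at any point of $[-1,1]$. Since $|\Psi_r'|\le N$,

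$$
b(X+\theta y)-b(X)\ge\frac{J_+/15-J_-/2}{N}\ge\frac{c_0s}{20}. \tag{4}
$$

**The rule cannot follow.** Suppose that $W+1<c_0Ns/40$. Then any interval containing both thresholds in (4) contains more than $W$ even-position scores.

Fix $U$, use (3), and condition on $X'$ and on the rule's coins. Because $y$ vanishes on $U$, the event that the rule reads exactly $U$ does not depend on $Z$. On that event, neither does its output.

By (4), the values $Z\in[-T,T]$ for which $X$ is good and this output succeeds form a set of diameter at most $sH_0=\delta/2$. This set has probability at most $\delta/4$. Also $\Pr(|Z|>T)\le\delta/16$. Hence

$$
\Pr(\text{reads }U,\ X\text{ good, success})\le\frac{5\delta}{16}\Pr(\text{reads }U).
$$

Summing over $U$ and adding the probability that $X$ is not good bounds the success probability by $9\delta/16+o(1)$. This contradicts confidence $\delta$. So $W+1\ge c_0Ns/40$. ∎

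## C Construction of the Smooth Cutoff

Let $\kappa_v(a)$ be the largest power of two not exceeding $p_v^{\gamma a}$, and put $\kappa(q)=\prod_v\kappa_v(q_v)$. Then

$$
\kappa(q)\le|q|^\gamma,\qquad \frac{\kappa(g+e)}{\kappa(g)}\ge\frac{|e|^\gamma}{\tau(e)}. \tag{5}
$$

For each place $v$, take a rooted tree in which every vertex at depth $a$ has $\kappa_v(a+1)/\kappa_v(a)$ children. Label the non-root vertices with independent uniform base-$p_v$ digits.

A *node* of type $q$ is a choice of one vertex at depth $q_v$ in each tree. There are $\kappa(q)$ such nodes. The labels on the paths to a node *spell* a uniformly random cell of type $q$. Let $\Gamma$ be the indicator that no node spells any $P_j$. Fix an infinite path from the root, the *spine*, in each tree, and define

$$
h(x)=\mathbb E[\Gamma\mid\text{spines spell }x],\qquad
w_j(x)=\Pr[\text{some node spells }P_j\mid\text{spines spell }x].
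$$

*Proof of Lemma 2.* If $x\in P_j$, a node on the spines spells $P_j$. This proves (i). The event defining $w_j$ involves only labels down to depths $d_j$, and it has probability at most $\kappa(d_j)/|d_j|$. The union bound and (5) prove (ii).

For (iii), let $G$ have type $g$, and condition on the spine node of type $g$ spelling $G$. Consider any node $u$ of type $g+e$ at or below that node. Let $\varphi_u$ be $\Delta_eh^G$ evaluated at the labels on the paths to $u$, omitting the digits fixed by $G$.

These variables are pairwise orthogonal, also across different $e$. Indeed, if $u\ne u'$, choose $v$ with $u_v\ne u'_v$, and assume that $u_v$ is at least as deep as $u'_v$. Then $u_v$ is deeper than $g_v$ and is not on the path to $u'_v$. Its label does not affect $\varphi_{u'}$, while averaging $\varphi_u$ over that label gives zero.

Tree automorphisms fixing the conditioned paths can move $u$ onto the spines. They preserve $\Gamma$ and the conditional law of the labels. Hence

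$$
\mathbb E[\Gamma\varphi_u]=\langle h^G,\Delta_eh^G\rangle=\|\Delta_eh^G\|^2=\mathbb E\varphi_u^2 .
$$

There are $\kappa(g+e)/\kappa(g)$ such nodes for each $e$, so Bessel's inequality yields

$$
\sum_e\frac{\kappa(g+e)}{\kappa(g)}\|\Delta_eh^G\|^2\le\mathbb E\Gamma^2\le1 .
$$

Now apply (5). ∎

## D Proof of the Lower Bounds

In each part of Theorem 1, we may assume that $K$ is smaller than the claimed bound. We then apply Lemma 1.

### Unrestricted Views: Part (c)

We may assume $m\le K$. The function $f=1$ has energy at most $1+K$, so Lemma 1 applies with $H=N^{1/3}$ and proves (c).

### Common Setup

A dyadic interval of length $2^{-\lceil\log_2N\rceil}$ contains at most one point $i/N$. The usual dyadic decomposition therefore partitions each progression into the index sets of $O(\log N)$ cells of norm at most $2N^2$. This gives $O(m\log N)$ cells whose index sets have union $U$ and total size at most $K$.

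Choose parameters $D,D_0\le\sqrt N$ and $\gamma\in(0,1)$. Call one of these cells *long* if its norm is at most $D_0$, and *short* otherwise. Let $P_j$ be the long cells, with types $d_j$. Each has at least $N/(2|d_j|)$ indices, so

$$
\sum_j\frac1{|d_j|}\le\frac{2K}N. \tag{6}
$$

Apply Lemma 2 to the long cells, and put

$$
f=\sum_{|q|\le D}\Delta_qh,\qquad \Lambda=\sum_j|d_j|^{\gamma-1}.
$$

Then $\|1-f\|^2\le\|1-h\|^2\le\Lambda$. For any cell $P$ of norm at most $N^3$, the function $f^P$ has level $D$. Lemmas 2(iii) and 3(i) give

$$
\sum_e|e|^\gamma\|\Delta_ef^P\|^2\lessapprox1 . \tag{7}
$$

If $|e|\le D/|d_j|$, every $q$ with $(q-d_j)_+=e$ has $|q|\le D$. By (1), $\Delta_ef^{P_j}=\Delta_eh^{P_j}=0$ for these $e$. Together with (7), this gives

$$
\|f^{P_j}\|^2\lessapprox(|d_j|/D)^\gamma . \tag{8}
$$

### Few Views: Part (a)

If $m>n^{1/15}$, the claim follows from (c). Assume $m\le n^{1/15}$ and, without loss of generality, $\varepsilon\le1/10$. Set

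$$
D=\sqrt{N/m},\qquad D_0=\sqrt N,\qquad \gamma=1-\alpha,\quad\text{where } N^\alpha=m^4N^\varepsilon .
$$

Then $0<\alpha<1$. Since $K\le n^{3/4}$, (6) gives $|d_j|\ge N^{1/4}/4$. Hence $\Lambda\lessapprox mN^{-\alpha/4}=N^{-\varepsilon/4}$.

By (7), $\sum_e|e|^2\|\Delta_ef^P\|^2\lessapprox D^{1+\alpha}$ for $P=\mathcal X$ and for every cell in the decomposition of $U$. Apply Lemma 3(ii), using (8) on long cells and $\|f^P\|\lessapprox1$ on short ones:

$$
\mathcal E_U(f)\lessapprox N\Lambda D^{\alpha-1}+m\sqrt N+mD^{1+\alpha}\lessapprox N^{1/2+\varepsilon/2}m^{5/2}.
$$

The last step uses $N/D=mD=\sqrt{Nm}$ and $D^\alpha\le m^2N^{\varepsilon/2}$. Lemma 1 with $H=N^{1/4+\varepsilon/2}m^{5/4}$ proves (a).

### The Sharp Number of Views: Part (b)

Near $m=n^{1/6}$, the large-sieve error is too large to pay on every cell. We therefore discard some components and count directly. Set

$$
\gamma=c/8,\qquad D=N^{1/2-c/4},\qquad D_0=N^{1/2-c/2},\qquad R=N^{1/6}.
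$$

From (6) and $K\le n^{2/3+c^2/100}$,

$$
D\Lambda\le 2DN^{\gamma}K/N\lessapprox RN^{-c/9}. \tag{9}
$$

Define $\rho_j=(1-h)w_j/\sum_lw_l$, with $0/0=0$. Then $0\le\rho_j\le w_j$ and $\sum_j\rho_j=1-h$. Put

$$
\tilde f=1-\sum_j\ \sum_{\substack{|q|\le D\\ |(q-d_j)_+|\le R}}\Delta_q\rho_j .
$$

Without the second restriction on $q$, this would be $f$. We need three estimates.

**The discarded part is small on every cell.** Fix $j$, and group the discarded types by $g=q\wedge d_j$. Since $q=g+(q-d_j)_+$, we have $|g|<D/R$.

Let $\bar\rho$ be obtained from $\rho_j$ by applying $E_{v,g_v}$ at every place with $g_v<d_{j,v}$. At those places $q_v=g_v$, so $\Delta_q\rho_j=\Delta_q\bar\rho$ throughout the group. The same averaging turns $w_j$ into a nonnegative function that has mean $\mathbb Ew_j$ and is constant on cells of type $g$. Thus $\|\bar\rho\|_\infty\le|g|\,\mathbb Ew_j$.

Apply Lemma 3(i) to each group, and sum over $g\le d_j$ and over $j$. For every cell $P$ of norm at most $N^3$,

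$$
\|(\tilde f-f)^P\|\lessapprox D\Lambda/R\lessapprox N^{-c/9}. \tag{10}
$$

**The retained part has small coefficients.** Fix $j$, and let $\Theta_e=\sum_{q:(q-d_j)_+=e}\Delta_q\rho_j$. By (1), $\Theta_e^C=\Delta_e\rho_j^C$ on every cell $C$ of type $d_j$. Cauchy–Schwarz and orthogonality give

$$
\sum_{|e|\le R}\|\Theta_e^C\|_1\le\sqrt{2R}\,\|\rho_j^C\|\le\sqrt{2R}\,w_j(C).
$$

Averaging over $C$ yields $\sum_{|e|\le R}\|\Theta_e\|_1\le\sqrt{2R}\,\mathbb Ew_j$.

Each $e$ corresponds to at most $\tau(d_j)$ retained types $q$. For these, $\|\Delta_q\rho_j\|_1=\|\Delta_q\Theta_e\|_1\le\tau(q)\|\Theta_e\|_1$. Since $|q|\le D$, summing over $j$ and using (9) gives

$$
\|\tilde f\|_{\mathrm A}\lessapprox1+D\sqrt R\,\Lambda\lessapprox N^{1/4}. \tag{11}
$$

**The function $\tilde f$ is close to one.** For a type $g$, let $\psi_g=\sum_{j:\,d_j\ge g}\rho_j$, which takes values in $[0,1]$. Fix $q$ with $|q|\le D$. Möbius inversion on $\{g:g\le q\}$ gives coefficients $|\lambda_g|\le\tau(q)$ such that

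$$
\mathbf 1\big[|q-g'|\le R\big]=\sum_{g\le g'}\lambda_g\qquad\text{for all }g'\le q .
$$

Taking $g'=q\wedge d_j$ shows that $\Delta_q(1-\tilde f)=\sum_{g\le q}\lambda_g\Delta_q\psi_g$. By Cauchy–Schwarz and orthogonality,

$$
\|1-\tilde f\|^2\lessapprox\sum_g\|\psi_g\|^2\le\sum_g\mathbb E\psi_g=\sum_j\tau(d_j)\,\mathbb E\rho_j\lessapprox\Lambda. \tag{12}
$$

By (9), $\Lambda\le N^{-1/4}$ for large $N$.

**The energy.** By (9) and (12), the first sum in $\mathcal E_U(\tilde f)$ is $\lessapprox1+D^2\Lambda\lessapprox N^{2/3-c/4}$. For the second sum, apply Lemma 3(iii) to every cell in the decomposition of $U$.

- By (6), (8) and (10), the main terms of the long cells total $\lessapprox K(N^{-c^2/32}+N^{-2c/9})$.
- By (7) and (10), the main terms of the short cells total $\lessapprox mN/D_0\lessapprox N^{2/3-c/2}$.
- By (11), the error terms total $\lessapprox m\sqrt N\lessapprox N^{2/3-c}$.

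Thus $\mathcal E_U(\tilde f)\lessapprox N^{2/3+c^2/100-c^2/32}$. Lemma 1 gives

$$
W\ge N^{2/3+c^2/64-c^2/200-o(1)} .
$$

Since $1/64-1/200>1/100$, this proves (b). ∎

## E Analysis of the Two-Axis Sampler

Let $L=\lfloor n/p\rfloor-m$. Every sampled index is less than $(m+L)p\le n$. So the $m$ rows are views, and their total length is $mL\le m\sqrt n$.

**Mean squared error.** Let $F$ be the CDF of a uniformly chosen score plus Laplace noise. The budget equation says $F(b)=1/2$. Let $\widehat F$ be the empirical CDF of the noised sample. Fix $y\in\mathbb R$, and put

$$
x_i=\sigma(y-r_i)\in[0,1],\qquad \mu_p(j)=\frac pn\sum_{i\equiv j\ (\mathrm{mod}\ p)}x_i .
$$

The mean of $\mu_p(j)$ over residues $j$ is $F(y)$. By Parseval and the large sieve,

$$
\sum_p\frac1p\sum_{j=0}^{p-1}\big(\mu_p(j)-F(y)\big)^2
=\frac1{n^2}\sum_p\sum_{l=1}^{p-1}\Big|\sum_ix_i\exp(2\pi\mathrm i\,li/p)\Big|^2\le\frac{(n+4n)\,n}{n^2}=5 .
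$$

Here $p$ runs over the $\Theta(\sqrt n/\log n)$ primes in $(\sqrt n,2\sqrt n]$.

Given $p$, the residues $o+sa$ for $0\le s<m$ are uniform and pairwise independent. Hence $\frac1m\sum_s\mu_p(o+sa)$ estimates $F(y)$ with mean squared error $O(\log n/(m\sqrt n))$.

Row $s$ omits at most $m+1$ members of its residue class. The mean of $x_i$ over that row therefore differs from $\mu_p(o+sa)$ by $O(m/\sqrt n)$. Because $m^3\le\sqrt n$, the square of this difference is $O(1/(m\sqrt n))$. The independent Laplace noise adds variance at most $1/(4mL)$. So, for an absolute constant $C$ and every $y$,

$$
\mathbb E\big(\widehat F(y)-F(y)\big)^2\le V:=\frac{C\log n}{m\sqrt n}.
$$

**The bracket.** Take $\lambda=z\sqrt V=o(1)$, and define $b^\pm$ by $F(b^\pm)=\frac12\pm2\lambda$. With probability at least $1-3/z^2$, we have $|\widehat F-F|<\lambda$ at all three points $b^-$, $b$ and $b^+$. On that event,

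$$
b^-<a_L\le b<a_R\le b^+ .
$$

For a regular input, $F'\ge\frac12\exp(-3)$ on $[-2,2]$, so $b^+-b^-=O(\lambda)$. The bracket then contains $O(n\lambda)=O(z\,n^{3/4}\sqrt{(\log n)/m})$ scores. Since $m\sqrt n\le n^{3/4}/\sqrt m$, the same bound holds for $K+W$.

**Running time.** Given a bracket, the certified solver of Antczak et al. makes $O(1)$ linear passes and sorts the enclosed scores. Take $z=\sqrt{\log n}$. On the event above, all sorting takes $o(n)$ time. The complementary event has probability at most $3/\log n$ and costs $O(n\log n)$, including the fallback. The expected time is therefore $O(n)$. ∎
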